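# Regrowing the Search Tree: Lifelong Planning for a Continuum of Tasks at the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo planning in a discounted MDP with a large state space takes about $\epsilon^{-\nu}$ simulator calls to reach accuracy $\epsilon$, and the exponent $\nu$ grows with the horizon. We ask how much of this cost must be paid again when the task changes, given bounds on the distances between tasks. We convert any non-adaptive single-task planner into a lifelong planner, Regrow, that keeps most of its old search tree. At distance $d$ from the source task, it resamples only about a $d^{\nu-2}$ fraction of the tree. Arbitrarily many tasks from a $p$-parameter Lipschitz family cost $\epsilon^{-\max\{\nu,\,p+2\}-o(1)}$ calls in total, whereas solving a cover of the family costs $\epsilon^{-(\nu+p)}$. For $p\le\nu-2$, the whole family therefore has the exponent of a single task. The state space is arbitrary, the simulators are independent, and past simulators are never called again. We also prove a lower bound for every task geometry. The lifetime exponent is optimal among non-adaptive planners, and among all planners when $p+2\ge\nu$. With deterministic transitions, it is optimal among all planners for every $p$. Finally, we show that advance distance information and restarts from stored states are both necessary.

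## 1 Introduction

Monte Carlo Tree Search (MCTS) [1] and sparse sampling [2] choose an action by simulating a tree of possible futures. Planning in this way can have a cost independent of the number of states, but the cost is exponential in the horizon. An agent that meets many related tasks would like to pay it only once.

Zhang and Lan [3] formulated this problem as Lipschitz lifelong planning. Their LiZero algorithm caps the search index by a stored Q-value plus a bonus for task distance and sampling error. Its acceleration factor is expressed through the action gaps and the set of actions that the cap removes, and its sample bound grows with the number of states. This leaves the central questions open. What acceleration is possible at a given distance? What does an entire lifetime of tasks cost? Can anything be transferred when the state space is so large that a new search never meets an old state?

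We answer these questions by transferring the samples in the tree. We construct a search tree in which every edge carries a *grade*, which specifies how accurate the simulator of that edge must be. The expensive parts of the tree estimate small corrections, so they tolerate samples from a rather different task. When a new task arrives, Regrow cuts off the edges that are no longer accurate enough. It grows them again from the stored states with the new simulator.

We make three contributions. First, we show that grading does not change the exponent $\nu$ of a single-task planner, and that only about a $d^{\nu-2}$ fraction of the edges need simulator accuracy better than $d$ (Theorem 3.3). Second, we bound the lifetime cost above and below by the same expression in the packing numbers of the tasks, evaluated at upper and lower bounds for the single-task exponent (Theorems 3.4 and 3.5). The costs of searching deeply and of covering a $p$-parameter family turn out to add (Corollary 3.6). Third, we show that the gain is impossible without distance information (Corollary 4.1), or if each new search must start from the root (Theorem 5.1).

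## 2 Background

Fix $A\ge2$ actions and a discount $\gamma\in(0,1)$, and put $L=1/(1-\gamma)$. A task $\mathcal M$ is an MDP on a measurable state space. A simulator call at $(s,a)$ returns a reward in $[0,1]$ with mean $R(s,a)$ and a next state with law $P(\cdot\mid s,a)$. Different calls use independent randomness. The optimal values satisfy $Q^*=R+\gamma PV^*$ and $V^*=\max_aQ^*(\cdot,a)$. Given a root $s_0$ and $\epsilon\in(0,1)$, the goal is to estimate the vector $Q^*(s_0,\cdot)$ within $\epsilon$ in the maximum norm. A greedy action is then $2\epsilon$-optimal. Cost means the number of simulator calls.

A *tree planner* is a finite rooted tree whose edges are labelled by actions, together with a measurable output map. A run places a state at the root and proceeds downward. Each edge makes one call at its parent's state, records the reward, and places the next state at its child. The output is a function of the recorded rewards. Sparse sampling [2] and the multilevel scheme of Beck et al. [4] have this non-adaptive form.

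Let $n(\alpha)$ be the least number of edges of a tree planner that has error at most $\alpha$ with probability at least $3/4$, for every MDP and root. Define
$$
\nu_\star=\limsup_{\alpha\to0}\frac{\ln n(\alpha)}{\ln(1/\alpha)},\qquad \nu_0=\frac{\ln A}{\ln(1/\gamma)} .
$$
The exponent $\max\{2,\nu_0\}$ is the minimax exponent of open-loop planning [5].

**Lemma 2.1.** *There is a constant $C_\gamma$ such that $\max\{2,\nu_0\}\le\nu_\star\le\nu_0+C_\gamma\ln(2+\ln A)$.*

The upper bound is the construction of [4] analysed with higher moments, and we claim no novelty for it. Our reduction only needs $2\le\nu_\star<\infty$.

Earlier guarantees for transfer between nearby MDPs are mainly tabular. Lecarpentier et al. [6] transfer optimistic value bounds. Feng et al. [7] use an approximate model to eliminate actions, and give instances on which it saves nothing. LiZero [3] and its successor [8] bring value bounds to MCTS. Reuse of subtrees appears in [8, 9], and reinforcement learning with simulators of several fidelities appears in [10]. We know of no earlier bound on lifetime planning cost that is independent of the state space and improves on solving a cover of the tasks.

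The closest idea is Heinrich's multilevel method for parametric integrals [11], which computes a family of integrals for much less than the cost of treating a grid of parameters separately. That method and recent work on dynamic estimation [12] evaluate related inputs on common samples. Our simulators are independent, and a maximization separates each expectation from the next. We also use multilevel telescoping [4, 11, 13], potential-based reward shaping [14], recentering at a coarse solution [15], and the hierarchy of nets behind cover trees [16].

Throughout, $\tilde O$ hides constants depending on $A,\gamma,\nu$, powers of $\ln(2/\epsilon)$, and a factor $\ln(2/\delta)$ when the failure probability is $\delta$. It hides no dependence on the number of states or tasks.

## 3 Our Proposed Solution

### 3.1 Deriving Graded Search Trees

We first consider one task and ask how much simulator error each edge can tolerate. All proofs omitted from the main text are in Appendix A.

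**Definition 3.1.** The distance between two tasks on the same state space is
$$
d(\mathcal M,\mathcal M')=\sup_{s,a}\max\Big\{|R(s,a)-R'(s,a)|,\ \mathrm{TV}\big(P(\cdot\mid s,a),P'(\cdot\mid s,a)\big)\Big\}.
$$

If $f$ takes values in an interval of length $w$, then $|(P-P')f|\le w\,d(\mathcal M,\mathcal M')$. Subtracting the two Bellman equations gives the usual Lipschitz bound
$$
\|Q^*_{\mathcal M}-Q^*_{\mathcal M'}\|_\infty\le L(1+\gamma L)\,d(\mathcal M,\mathcal M')=L^2d(\mathcal M,\mathcal M'). \tag{1}
$$
An old answer can therefore be reused at distance $O(\epsilon)$. Our interest is in much larger distances.

**Definition 3.2.** A *graded planner* is a tree planner with an integer grade $\ell\ge0$ on each edge, nondecreasing along every path from the root. A *$\tau$-ladder* for $\mathcal M$ is a sequence of tasks $\mathcal M^{(0)},\mathcal M^{(1)},\dots$ with $d(\mathcal M^{(\ell)},\mathcal M)\le\tau2^{-\ell}$. In a run on the ladder, each edge of grade $\ell$ calls the simulator of $\mathcal M^{(\ell)}$.

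**Theorem 3.3 (Graded search trees).** *For every $\nu>\nu_\star$ and $\epsilon\in(0,1)$, there are a graded planner and $\tau\in(0,1)$, with $1/\tau=\tilde O(1)$, that have the following properties.*

1. *For every $\mathcal M$, every $\tau$-ladder for $\mathcal M$ and every root $s$, the output is within $\epsilon/2$ of $Q^*_{\mathcal M}(s,\cdot)$ with probability at least $3/4$.*
2. *The largest grade is $O(\ln(2/\epsilon))$. For every $\ell\ge0$, the number of edges of grade at least $\ell$ is $\tilde O\big(\epsilon^{-\nu}2^{-(\nu-2)\ell}\big)$.*

To see where the exponent $\nu-2$ comes from, let $U_j$ approximate $V^*$ to order $2^{-j}$, with $U_0=0$. Write a backup of precision $\eta$ as
$$
R+\gamma\sum_jP(U_j-U_{j-1}).
$$
Term $j$ needs about $(2^{-j}/\eta)^2$ next states, each followed by a search of cost $2^{\nu j}$. The smallest terms are thus the most expensive. Replacing $P$ by a kernel at distance $d$ changes term $j$ by only about $d2^{-j}$. This matters only when $2^j\lesssim d/\eta$, and those terms account for a $d^{\nu-2}$ fraction of the cost.

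Repeating this calculation at every time step would lose a factor per step and enlarge the exponent. The proof instead runs the given single-task planner on an auxiliary MDP whose rewards are clipped Bellman residuals. Each such run gains many bits of accuracy, which absorbs the overhead.

### 3.2 Our Proposed Regrow Algorithm

Tasks $\mathcal M_1,\dots,\mathcal M_m$ share a state space and a root $s_0$. They are fixed in advance, or drawn independently of the planner, and arrive one at a time. A pseudometric $\rho\le1$ on the indices satisfies $d(\mathcal M_t,\mathcal M_u)\le\rho(t,u)$. When task $t$ arrives, the planner learns $\rho(t,u)$ for $u<t$. It may then call only the simulator of $\mathcal M_t$, at $s_0$ or at any state it has ever observed.

Take a graded planner with tolerance $\tau$ and largest grade $G$. Put
$$
\epsilon'=\frac{\epsilon}{2L^2},\qquad r_\ell=\tau2^{-\ell-1}.
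$$
Regrow stores some tasks, each with a sampled tree and an integer *rank*. If a stored task is within $\epsilon'$ of the new task $t$, Regrow returns its answer. Otherwise it finds the largest $\ell\in\{0,\dots,G\}$ for which some stored task $u$ has rank at most $\ell$ and $\rho(t,u)\le r_\ell$. It makes $u$ the parent of $t$ and gives $t$ rank $\ell+1$. If there is no such $\ell$, the rank of $t$ is $0$.

Edges whose grade is below the rank of $t$ keep the parent's samples. All other edges are sampled from $\mathcal M_t$, from the top down. Regrow then evaluates the output map and stores $t$. For failure probability $\delta$, it keeps $O(\ln(2/\delta))$ independent copies and takes coordinatewise medians. Appendix B gives pseudo-code.

Let $\mathcal N(r)$ be the largest number of tasks with pairwise $\rho$-distances greater than $r$, and define
$$
\mathcal C_\nu(\epsilon)=\sup_{\epsilon\le r\le1}\ \frac{\mathcal N(r)}{r^2}\Big(\frac r\epsilon\Big)^{\nu}.
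$$

**Theorem 3.4 (Lifetime cost).** *Let $\nu>\nu_\star$. Regrow answers each task within $\epsilon$ with probability at least $1-\delta$. Moreover:*

*(a) Its total number of calls is $\tilde O(\mathcal C_\nu(\epsilon'))$.*

*(b) Any task $t>1$ with $\rho(t,1)\le d$ costs $\tilde O(d^{\,\nu-2}\epsilon^{-\nu})$ calls.*

*(c) If all tasks have deterministic transitions, a simpler graded planner gives (a) with $\nu=\nu_0$. It also gives (b) with $\nu=\nu_0$ when $\nu_0\ge2$.*

Part (b) is an acceleration by a factor $d^{-(\nu-2)}$, up to logarithms. At most $\mathcal N(\epsilon')$ tasks are stored, so replacing $\delta$ by $\delta/\mathcal N(\epsilon')$ makes all answers correct simultaneously.

The same expression gives a lower bound, even for an easier goal and a stronger planner.

**Theorem 3.5 (Lower bound for every geometry).** *Fix any $\rho$ and $\epsilon\le1/16$. Suppose that, on every sequence consistent with $\rho$, a planner names a $2\epsilon$-optimal root action for each task with probability at least $3/4$. It may be adaptive, know $\rho$ in advance, and call any task's simulator at any state and time. Then on some sequence of identical tasks with deterministic transitions, its expected cost is at least*
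$$
\tfrac13\,\mathcal C_{\nu_0}(16\epsilon).
$$
*If $m=2$ and $\rho(1,2)=d\ge16\epsilon$, it needs $\frac38d^{-2}(d/(8\epsilon))^{\nu_0}$ expected calls to $\mathcal M_2$ in the worst case, even if it knows $\mathcal M_1$ exactly.*

Now suppose that tasks have parameters $\phi_t\in[0,1]^p$ and $\rho(t,u)=\|\phi_t-\phi_u\|_\infty$. The *lifetime exponent* is the infimum of the numbers $x$ for which some planner has total expected cost $O(\epsilon^{-x})$, with $\delta=1/4$, uniformly over all such sequences of all lengths. Call a lifelong planner *non-adaptive* if its pattern of calls is determined by $\rho$ and its answers are functions of the observed rewards. Regrow is non-adaptive.

**Corollary 3.6 (Search and coverage costs add).** *The lifetime exponent of non-adaptive planners is exactly*
$$
\max\{\nu_\star,\ p+2\}.
$$
*For unrestricted planners it lies between $\max\{\nu_0,p+2\}$ and $\max\{\nu_\star,p+2\}$. With deterministic transitions it is exactly $\max\{\nu_0,p+2\}$.*

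*Proof.* Since $\mathcal N(r)\le(2/r)^p$, we have $\mathcal C_\nu(\epsilon)\le2^p\epsilon^{-\max\{\nu,p+2\}}$. Theorem 3.4 gives the upper bounds. For the lower bounds, take a grid of spacing $32\epsilon$ and use $r=16\epsilon$ and $r=1$ in Theorem 3.5. A non-adaptive planner on a one-task sequence is a tree planner, so it also needs $n(\epsilon)$ calls. ∎

For example, $A=4$ and $\gamma=0.9$ give $\nu_0>13$. Regrow then has the same exponent on a family with eleven parameters as on one member of the family.

## 4 Obtaining Distances in Practice

Regrow needs upper bounds on task distances. We consider the two sources proposed in [3], namely samples and model parameters.

### 4.1 Sample-based Distance Estimate

A planner that estimates distances from samples has no advance information, which is the case $\rho(t,u)=1$ for $t\ne u$. Then $\mathcal N(r)=m$ for all $r<1$, and Theorem 3.5 gives the following.

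**Corollary 4.1.** *Let $\epsilon\le1/32$. A planner that is correct on all task sequences makes $\Omega(m\,\epsilon^{-\max\{2,\nu_0\}})$ expected calls on some sequence of $m$ identical tasks with deterministic transitions.*

Up to logarithms, this is the cost of solving those tasks separately. In the worst case, establishing that the tasks are close uses up the saving.

A promise of a small distance *averaged* over state–action pairs, as defined in [3], does not avoid this bound. Padding the hard instances with unreachable states makes the average arbitrarily small. This is why Definition 3.1 takes a supremum.

### 4.2 Model-based Distance Estimate

Suppose the simulators have known parameters in a ball of radius $D$ for some norm on $\mathbb R^p$, and $d(\mathcal M_\phi,\mathcal M_{\phi'})\le c\|\phi-\phi'\|$. This is the Lipschitz condition used for network models in [3], imposed on rewards as well as transitions. We may take $\rho(t,u)=\min\{1,c\|\phi_t-\phi_u\|\}$. A volume comparison gives $\mathcal N(r)\le(1+2cD/r)^p$, so the lifetime cost is
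$$
\tilde O\big((1+2cD)^p\,\epsilon^{-\max\{\nu,p+2\}}\big).
$$

Regrow does not need to know $p$, and its cost depends only on the tasks that occur. Suppose, for instance, that consecutive tasks have known distance bounds with sum $V$. Let $\rho$ be the distance along this path, truncated at $1$. Then $\mathcal N(r)\le1+V/r$, and the cost is $\tilde O(\epsilon^{-\nu}+V\epsilon^{-\max\{\nu,3\}})$ for any number of parameters.

## 5 Evaluations

Our evaluation is theoretical. Table 1 compares guarantees for $m$ tasks from a fixed $p$-parameter family.

| Method | Total simulator calls |
|---|---|
| Restart on every task | $m\,\epsilon^{-\nu}$ |
| Reuse answers by (1), otherwise restart | $\epsilon^{-(\nu+p)}$ |
| Regrow | $\epsilon^{-\max\{\nu,p+2\}}$ |
| Regrow, deterministic transitions | $\epsilon^{-\max\{\nu_0,p+2\}}$ |
| Lower bound for all planners, $m$ large | $\epsilon^{-\max\{\nu_0,p+2\}}$ |

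*Table 1: Lifetime cost up to logarithms, for any $\nu>\nu_\star$.*

**Ablation Study.** Regrow calls the new simulator at states found in old tasks. The searches of UCT and LiZero start from the root and follow the current simulator. Call a planner *forward* if, during each task, it calls only that task's simulator, and only at $s_0$ or at states returned during that task. It may remember and use everything from earlier tasks.

**Theorem 5.1 (Restarts are necessary).** *Let $\epsilon<\gamma^2/2$, $m=2$ and $\rho(1,2)=2\epsilon/\gamma^2$. Suppose a forward planner has accuracy $\epsilon$ with probability at least $3/4$, and makes at most $N_1$ and $N_2$ calls in the two tasks, on every finite state space. Then, however large $N_1$ is,*
$$
N_2\ge\tfrac14\Big(\frac{\gamma^2}{2\epsilon}\Big)^{\nu_0}.
$$

At this distance, Regrow solves the second task with $\tilde O(\epsilon^{-2})$ calls. Theorem 5.1 concerns guarantees independent of the state space. It does not conflict with the gains observed in [3] on a small grid, where states recur.

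## 6 Conclusions

Most of a suitably built search tree remains valid after the task changes. Reusing it reduces the lifetime exponent of a $p$-parameter family from $\nu+p$ to $\max\{\nu,p+2\}$. The reduction treats the single-task planner as a black box, so it inherits any improvement in tree planners.

We have not determined the exact exponent of adaptive planners with stochastic transitions when $p+2<\nu_\star$. By Lemma 2.1, the remaining additive gap is at most $C_\gamma\ln(2+\ln A)$. Our guarantees concern decisions at a common root and tasks chosen independently of the planner. They count simulator calls, and their constants and logarithmic factors are large.

## Impact Statement

This work is theoretical. Sample reuse may reduce the cost of repeated planning. An understated task distance can produce a wrong decision without warning, so applications would need justified distance bounds.

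## A Appendix

### A.1 Proof of Theorem 3.3

Write $\operatorname{clip}_c$ for projection onto $[-c,c]$. To *attach* a planner at a node means to identify the root of a new copy with that node.

**Parameters.** Put $K=\lceil\log_2(2L/\epsilon)\rceil$, $\eta_k=L2^{-k}$ and $\lambda=2^{2-\nu}\in(0,1)$. For an integer $b\ge1$, set
$$
\tau=\frac{2^{-b}}{54KL},\qquad \delta_0=\frac{\tau2^{-K}}{L},\qquad B=\Big\lceil18K\ln\frac2{\delta_0}\Big\rceil,\qquad n=n\big(2^{-b}/24\big).
$$
Choose the least $b$ such that
$$
\frac{9B^2n}{\lambda(1-\lambda)}\le2^{\nu b}. \tag{2}
$$
For a fixed $\nu'\in(\nu_\star,\nu)$, the left side is $O(K^2(K+b)^22^{\nu'b})$. Hence $b$ exists and $2^b$ is bounded by a polynomial in $K$. In particular, $1/\tau=\tilde O(1)$. We will repeatedly use
$$
L\delta_0\le\tau\qquad\text{and}\qquad L\delta_0\le\tau\eta_k\quad(0\le k\le K).
$$

We construct graded planners $T_0,\dots,T_K$, with outputs in $[0,L]^A$, that satisfy two claims.

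- **Accuracy.** For every $\mathcal M$, every $\tau$-ladder for it and every root $s$, the output of $T_k$ is within $\eta_k$ of $Q^*_{\mathcal M}(s,\cdot)$ with probability at least $1-\delta_0$.
- **Size.** $T_k$ has at most $2^{\nu(k+b)}\lambda^\ell$ edges of grade at least $\ell$, and none of grade at least $k$.

The planner $T_K$ then proves the theorem. Let $T_0$ be a single node with output $0$. It satisfies both claims.

**Step 1: construction of $T_k$.** Let $k\ge1$, $h=\max\{k-b,0\}$ and $\eta=\eta_h$. For $0\le j\le h$, obtain $S_j$ from $T_j$ by replacing each grade $\ell$ with $\max\{\ell,h-j\}$.

Running $S_j$ on a ladder is the same as running $T_j$ on $(\mathcal M^{(\max\{\ell,h-j\})})_\ell$. This is again a $\tau$-ladder, so $S_j$ has the accuracy of $T_j$. Let $W_j$ be the largest coordinate of its output. Note that $W_0=0$ and $S_h=T_h$.

A *backup* at a node $v$ for action $a$ consists of $h+1$ groups of edges leaving $v$. Group $j\in\{0,\dots,h\}$ has $B4^{h-j}$ edges, all labelled $a$ and of grade $h-j$. For $j\ge1$, attach both $S_j$ and $S_{j-1}$ at each child in the group. The backup returns
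$$
Z=\operatorname*{avg}_{\text{group }0}(\text{reward})+\gamma\sum_{j=1}^h\ \operatorname*{avg}_{\text{group }j}\ \operatorname{clip}_{3\eta_j}(W_j-W_{j-1}).
$$
The same graded planner $S_j$ appears in groups $j$ and $j+1$. This will make the means telescope even though the groups use different simulators.

A *round* starts with a tree planner of size $n$ and accuracy $2^{-b}/24$, called the skeleton. Its edges have grade $0$. Attach $T_h$ at every skeleton node, and denote its output there by $q$. Put
$$
c_a(q)=\min\{\max_{a'}q_{a'}-q_a,\ 2\eta\}.
$$
For each skeleton edge leaving $v$ with label $a$, attach a separate backup at $v$. Using the vector $q$ at $v$, replace the reward on that edge by
$$
g=\operatorname{clip}_{5\eta}(Z-q_a)-c_a(q)\in[-7\eta,5\eta].
$$
Apply the skeleton's output map to the numbers $(g+7\eta)/(12\eta)\in[0,1]$. Multiply the result by $12\eta$ and subtract $7\eta L$, obtaining a vector $\widehat Q$. The round returns $(q_a+c_a(q)+\widehat Q_a)_a$, with $q$ taken at the root.

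The planner $T_k$ consists of $B$ rounds at a common root. It returns their coordinatewise median, projected onto $[0,L]^A$. Its grades are nondecreasing along paths and are at most $h<k$.

**Step 2: accuracy of a backup.** Fix $\mathcal M$ and a $\tau$-ladder. The symbols $R,P,Q^*,V^*$ refer to $\mathcal M$. Let $U_j(s)$ be the mean of $W_j$ from root $s$, and let $D_j(s)$ be the mean of $\operatorname{clip}_{3\eta_j}(W_j-W_{j-1})$.

With probability at least $1-2\delta_0$, we have $|W_j-W_{j-1}|\le\eta_j+\eta_{j-1}=3\eta_j$. The difference is always at most $L$ in absolute value. Therefore
$$
|D_j-(U_j-U_{j-1})|\le2L\delta_0\le2\tau\eta .
$$
Group $j$ draws next states from $P^{(h-j)}$. Since $|D_j|\le3\eta_j$,
$$
|(P^{(h-j)}-P)D_j|\le6\eta_j\tau2^{j-h}=6\tau\eta .
$$
The mean reward in group $0$ differs from $R$ by at most $\tau2^{-h}\le\tau\eta$. Summing and using $h\le K-1$, a backup at $(s,a)$ satisfies
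$$
|\mathbb EZ-(R+\gamma PU_h)(s,a)|\le8K\tau\eta\le\eta. \tag{3}
$$
Also $|U_h-V^*|\le\eta+L\delta_0\le2\eta$, so $|\mathbb EZ-Q^*(s,a)|\le3\eta$.

Given $s$, the variable $Z$ is a sum of independent terms. The squared lengths of their ranges sum to at most
$$
\sum_{j=0}^h\frac{36\eta_j^2}{B4^{h-j}}\le\frac{36K\eta^2}{B}.
$$
Hoeffding's inequality gives $\Pr(|Z-\mathbb EZ|>\eta)\le2e^{-B/(18K)}\le\delta_0$.

Call a pair $(s,q)$ *good* if $\|q-Q^*(s,\cdot)\|_\infty\le\eta$. At a good pair, $|Z-q_a|\le5\eta$ with probability at least $1-\delta_0$. We always have $|Z|\le1+3L$, and hence $|Z-q_a|\le5L$. Thus, at a good pair,
$$
\big|\mathbb E\operatorname{clip}_{5\eta}(Z-q_a)-(\mathbb EZ-q_a)\big|\le5L\delta_0\le5\tau\eta. \tag{4}
$$

**Step 3: the auxiliary MDP.** Consider an MDP with states $(s,q)$, where $q\in[0,L]^A$. Action $a$ yields the reward $g$ computed from a fresh backup at $(s,a)$. The next state is $(s',q')$, where $s'\sim P^{(0)}(\cdot\mid s,a)$ and $q'$ is the output of a fresh run of $T_h$ from $s'$. Each next state is good with probability at least $1-\delta_0$. Let $\widetilde Q$ be the optimal Q-function of this MDP.

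We compare $\widetilde Q$ with
$$
F(s,q,a)=\operatorname{clip}_\eta(Q^*(s,a)-q_a)-c_a(q).
$$
At every state, $|F|\le3\eta$ and $|\max_aF|\le\eta$. For the lower bound on the maximum, take an action that maximizes $q$. At a good state, we claim that
$$
\max_aF(s,q,a)=V^*(s)-w,\qquad w=\max_aq_a. \tag{5}
$$
Indeed, an action with $w-q_a\le2\eta$ has $F=Q^*(s,a)-w$, and every optimal action is of this kind. Any other action has $F\le-\eta\le V^*(s)-w$.

Let $\Phi(s')=\mathbb E\max_aF(s',q',a)$, with the expectation over $q'$. By (5),
$$
|\Phi-(V^*-U_h)|\le\delta_0(\eta+L)\le2\tau\eta .
$$
Since $|\Phi|\le\eta$, we also have $|(P^{(0)}-P)\Phi|\le2\tau\eta$. Combine these two bounds with (3), (4) and the identity $R+\gamma PU_h+\gamma P(V^*-U_h)=Q^*$. The terms $c_a(q)$ in $g$ and $F$ cancel, and at every good state we obtain
$$
|\mathbb Eg+\gamma P^{(0)}\Phi-F|\le(8K+5+2+2)\tau\eta\le17K\tau\eta. \tag{6}
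$$

The left side of (6) is the Bellman residual of $F$ in the auxiliary MDP. Let $\Delta$ be the supremum of $|\widetilde Q-F|$ over good states and all actions. At every state, $|\widetilde Q-F|\le7\eta L+3\eta\le10\eta L$. Splitting according to whether the next state is good gives
$$
\Delta\le17K\tau\eta+\gamma\Delta+10\eta L\delta_0\le27K\tau\eta+\gamma\Delta .
$$
Hence $\Delta\le27KL\tau\eta=2^{-b}\eta/2$.

**Step 4: accuracy of $T_k$.** Conditional on the vector $q$ at the root, the skeleton with rewards $g$ is exactly a run in the auxiliary MDP. With probability at least $3/4$, its error is therefore
$$
\|\widehat Q-\widetilde Q(s,q,\cdot)\|_\infty\le12\eta\cdot2^{-b}/24=2^{-b}\eta/2 .
$$
If the root is good, then $q_a+c_a(q)+F(s,q,a)=Q^*(s,a)$. A round thus has error at most $2^{-b}\eta\le\eta_k$ with probability at least $3/4-\delta_0\ge2/3$.

The rounds are independent. More than half of them succeed, except with probability $e^{-B/18}\le\delta_0$. In that event the median has error at most $\eta_k$. This proves the accuracy claim.

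**Step 5: size of $T_k$.** If $k\le b$, then $h=0$. The tree has $Bn(1+B)\le2^{\nu b}$ edges, all of grade $0$, so the claim holds.

Let $k>b$, so that $h+b=k$. We count edges of grade at least $\ell$. In a backup, put $i=h-j$. Group $j$ has $B4^i$ branches, each consisting of one edge and copies of $S_j$ and $S_{j-1}$. There are two cases.

- If $i<\ell-1$, the first edge does not count, and raising the grades adds no counted edges. The branch contributes at most $2\cdot2^{\nu(k-i)}\lambda^\ell$.
- If $i\ge\ell-1$, we count the whole branch. It has at most $3\cdot2^{\nu(k-i)}$ edges.

Since $4^i2^{-\nu i}=\lambda^i$, a backup contributes at most
$$
3B2^{\nu k}\Big(\lambda^\ell\sum_{i\ge0}\lambda^i+\sum_{i\ge\ell-1}\lambda^i\Big)\le\frac{6B}{\lambda(1-\lambda)}\,2^{\nu k}\lambda^\ell .
$$
A skeleton and its $n+1$ copies of $T_h$ contribute at most $3n2^{\nu k}\lambda^\ell$. There are $n$ backups in each of the $B$ rounds. By (2), the total is at most
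$$
\frac{9B^2n}{\lambda(1-\lambda)}\,2^{\nu k}\lambda^\ell\le2^{\nu(k+b)}\lambda^\ell .
$$
This completes the induction. ∎

### A.2 Proof of Theorem 3.4

Break ties by task index, so that ranks and parents depend only on $\rho$.

**Correctness.** Ranks strictly decrease from a stored task to its parent, and each chain ends at rank $0$. Let $o_\ell(t)$ be the first task of rank at most $\ell$ on the chain starting at $t$.

We claim that the tree of $t$ is distributed as a run in which grade $\ell$ uses $\mathcal M_{o_\ell(t)}$. This is clear at rank $0$. Otherwise, the copied edges form a subtree containing the root, because grades are nondecreasing along paths. For their grades, $o_\ell(t)=o_\ell(\text{parent of }t)$. By induction they have the required joint law. The remaining edges are sampled afresh from $\mathcal M_t$, which proves the claim.

The step from a task of rank $i+1$ to its parent has $\rho$-length at most $r_i$. The steps before $o_\ell(t)$ have distinct indices $i\ge\ell$. Hence
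$$
\rho(t,o_\ell(t))\le\sum_{i\ge\ell}r_i=\tau2^{-\ell}.
$$
These tasks form a $\tau$-ladder for $\mathcal M_t$. By Theorem 3.3 and the median step, a stored task has error at most $\epsilon/2$ with probability at least $1-\delta$. By (1), reusing its answer adds at most $L^2\epsilon'=\epsilon/2$.

**Part (a).** Let $u<t$ be stored tasks of rank at most $\ell\le G$. Then $\rho(t,u)>r_\ell$, since otherwise $t$ would have received rank at least $\ell+1$. Also $\rho(t,u)>\epsilon'$. An edge of grade $\ell$ is sampled only by tasks of rank at most $\ell$. It is therefore sampled at most $\mathcal N(\bar r_\ell)$ times per copy, where $\bar r_\ell=\max\{r_\ell,\epsilon'\}$.

Since $1/\tau=\tilde O(1)$, the total cost is
$$
\sum_{\ell=0}^G\mathcal N(\bar r_\ell)\cdot\tilde O\big(r_\ell^{\,\nu-2}\epsilon^{-\nu}\big). \tag{7}
$$
We have $r_\ell\le\bar r_\ell$, $\bar r_\ell\in[\epsilon',1]$, $\nu>2$ and $G=\tilde O(1)$. So (7) is $\tilde O(\mathcal C_\nu(\epsilon'))$.

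**Part (b).** Task $1$ has rank $0$. A task $t>1$ that makes any call is stored with some rank $\ell\le G$. The separation just proved gives $d\ge\rho(t,1)>r_\ell$, so $2^{-\ell}<2d/\tau$. The task samples only edges of grade at least $\ell$, and Theorem 3.3 gives the bound.

**Part (c).** Take $\tau=1/2$. Deterministic tasks at distance less than $1$ have identical transitions, so the ladders above differ only in their rewards.

Let $H$ be the least integer with $L\gamma^H\le\epsilon/4$. For $0\le h<H$, put $\beta_h=\epsilon\gamma^{-h}/(16LH)\le1/4$. Start with the complete $A$-ary tree of depth $H-1$, with grade $0$. At each node of depth $h$ and for each action, add $\lceil\beta_h^{-2}\ln(16A^H)\rceil$ leaf edges. Give them the least grade $\ell$ with $\tau2^{-\ell}\le\beta_h$.

There are at most $2A^H$ node–action pairs. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every reward average at every depth $h$ is within $2\beta_h$ of the mean in the target task. Backward induction then has error at most $\sum_h2\gamma^h\beta_h+\epsilon/4\le\epsilon/2$.

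Since $A^h=(16LH\beta_h/\epsilon)^{\nu_0}$, there are $\tilde O(\epsilon^{-\nu_0}2^{-(\nu_0-2)\ell})$ edges of grade exactly $\ell$. Thus (7) holds with $\nu=\nu_0$. For $\ell\le G$ we have $r_\ell\ge\beta_0/4$, so $\bar r_\ell=\tilde O(r_\ell)$. This gives (a) even when $\nu_0<2$. When $\nu_0\ge2$, summing over grades at least $\ell$ gives (b) as before. ∎

### A.3 Proof of Theorem 3.5

Fix $r\in[16\epsilon,1]$. Let $h\ge0$ be the largest integer with $\gamma^hr/4>2\epsilon$. Then $A^{h+1}\ge(r/(8\epsilon))^{\nu_0}$.

States are words of at most $h+1$ actions, and the root is the empty word. An action appends a letter, except that words of length $h+1$ are absorbing. In the *null sequence*, all tasks are identical. Each of the $A^{h+1}$ transitions that complete a word pays a Bernoulli$(1/2)$ reward, and all other rewards are $0$. We may assume that the planner's expected cost on this sequence is finite.

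Fix a task $u$. For a word $x$ of length $h+1$, define an alternative sequence. In task $t$, completing $x$ now pays a Bernoulli reward with mean
$$
\tfrac12+\tfrac12\max\{r/2-\rho(t,u),\,0\}.
$$
This sequence is consistent with $\rho$ by the triangle inequality. It differs from the null only on tasks in $\mathcal B_u=\{t:\rho(t,u)<r/2\}$. In task $u$, the first letter of $x$ is the only $2\epsilon$-optimal action.

Under the null, at least $A-1\ge A/2$ actions are each named for task $u$ with probability at most $1/2$. Let $x$ begin with such an action. The alternative raises this probability to at least $3/4$. By Pinsker's inequality, the KL divergence from the null transcript to the alternative transcript is at least $1/8$.

For $0\le y\le r/4$,
$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+y)\big)=-\tfrac12\ln(1-4y^2)\le\tfrac83y^2\le r^2/6 .
$$
By the chain rule for KL divergence, the expected number of calls under the null that complete $x$ in tasks of $\mathcal B_u$ is at least $3/(4r^2)$. There are at least $A^{h+1}/2$ such words. The expected number of calls to tasks in $\mathcal B_u$ is therefore at least
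$$
\frac{3}{8r^2}\Big(\frac r{8\epsilon}\Big)^{\nu_0}. \tag{8}
$$

The sets $\mathcal B_u$ are disjoint when their centres are more than $r$ apart. Sum (8) over $\mathcal N(r)$ centres, and choose $r$ to attain at least $8/9$ of the supremum defining $\mathcal C_{\nu_0}(16\epsilon)$. This proves the first claim.

For the second claim, take $u=2$ and $r=d$. Then $\mathcal B_u=\{2\}$, and no alternative changes $\mathcal M_1$. ∎

The bound also holds if the planner is promised that $\rho$ equals the true distance. Add, for each index $v$, an unreachable absorbing state with reward $\rho(t,v)$ in task $t$. All the sequences above then satisfy $d(\mathcal M_t,\mathcal M_{t'})=\rho(t,t')$.

### A.4 Proof of Theorem 5.1

Let $h\ge1$ be the largest integer with $\gamma^{h+1}>2\epsilon$, and put $w=\gamma^h$. Then $w\le2\epsilon/\gamma^2$ and $A^h\ge(\gamma^2/(2\epsilon))^{\nu_0}$.

Every root action pays $0$ and leads to the top of one of $J$ trees, chosen uniformly. Tree $i$ consists of words of length at most $h+1$, as in Appendix A.3. It has an independent uniform secret word $x_i$ of length $h+1$. In $\mathcal M_1$, completing $x_i$ pays $1$, and all other rewards are $0$.

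The tasks $\mathcal M_2^+$ and $\mathcal M_2^-$ also pay $w$ for one action $c_i$ at the top of tree $i$. In $\mathcal M_2^+$, this action is the first letter of $x_i$. In $\mathcal M_2^-$, it is the next action in cyclic order. Both tasks are at distance $w$ from $\mathcal M_1$. Their root values are $2\gamma w$ and $\gamma w$, which differ by more than $2\epsilon$.

Consider a reference experiment with the same first task. In its second task, the $c_i$ are fresh independent uniform actions and the reward $1$ is never paid.

Condition on the transcript of task $1$. For every tree not entered in that task, and under either sign, the action $c_i$ and the last $h$ letters of $x_i$ are independent and uniform. We can therefore couple either true experiment with the reference, using the same $c_i$ in these trees and drawing the last $h$ letters independently of the reference run. The transcripts agree unless task $2$ of the reference run enters a tree entered in task $1$, or completes the secret word of another tree. This has probability at most
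$$
\xi=N_1N_2/J+N_2A^{-h}.
$$
No answer is correct for both signs, so $2(3/4-\xi)\le1$. Thus $\xi\ge1/4$. Letting $J\to\infty$ gives $N_2\ge A^h/4$. ∎

### A.5 Proof of Lemma 2.1

The lower bound is Theorem 3.5 with $m=1$.

For the upper bound we use the following inequality [17]. If $z\ge2$ and the $Y_i$ are independent and centred, then $\|\sum_iY_i\|_z^2\le(z-1)\sum_i\|Y_i\|_z^2$, where $\|\cdot\|_z$ is the $z$-th moment norm. Put
$$
z=2+\ln A,\qquad\theta=\gamma^{1-1/z},\qquad D=\frac{256z}{(\theta-\gamma)^2},\qquad\alpha_k=L\theta^k .
$$
We build tree planners $X_k$ whose maximum error has $z$-th moment norm at most $\alpha_k$, from every root. Let $X_0=0$.

To compute coordinate $a$ of $X_k$, form groups $j=0,\dots,k-1$ of $\lceil D(k-j)^2\theta^{-2(k-j)}\rceil$ calls each. Average the rewards in group $0$. In group $j\ge1$, average $\gamma(\max X_j-\max X_{j-1})$, using fresh runs from each next state. Add these averages.

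The means telescope, so the bias is at most $\gamma\alpha_{k-1}$. A centred term in group $j$ has norm at most $4\alpha_{j-1}=4\theta^{j-k}\alpha_{k-1}$. The fluctuation of one coordinate thus has squared norm at most
$$
\frac{16z\,\alpha_{k-1}^2}{D}\sum_{i\ge1}i^{-2}\le\frac{32z\,\alpha_{k-1}^2}{D}.
$$
Maximizing over actions multiplies this by at most $A^{2/z}\le8$. The total error is therefore at most $\gamma\alpha_{k-1}+(\theta-\gamma)\alpha_{k-1}=\alpha_k$. By Markov's inequality, $X_k$ has error at most $2\alpha_k$ with probability at least $3/4$.

Let $y=12AD/\theta^2$. By induction, the size of $X_k$ is at most
$$
6AD\sum_{i\ge1}i^2\theta^{-2i}y^{k-i}\le y^k,
$$
because $\sum_{i\ge1}i^2x^i\le2x$ for $0\le x\le1/8$. Hence $\nu_\star\le\ln y/\ln(1/\theta)$. Finally, $\ln(1/\theta)=(1-1/z)\ln(1/\gamma)$ and $\theta-\gamma\ge\gamma\ln(1/\gamma)/z$. Substituting gives $\nu_\star\le\nu_0+C_\gamma\ln z$. ∎

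## B Pseudo-code

**Algorithm 1: Regrow (one copy)**

**Input:** a graded planner with tolerance $\tau$ and largest grade $G$, and the accuracy $\epsilon$.

For each arriving task $t$:

1. If some stored $u$ has $\rho(t,u)\le\epsilon/(2L^2)$, return the answer of $u$ and go to the next task.
2. Find the largest $\ell\in\{0,\dots,G\}$ for which a stored $u$ satisfies $\operatorname{rank}(u)\le\ell$ and $\rho(t,u)\le\tau2^{-\ell-1}$.
3. If $\ell$ exists, set $\operatorname{rank}(t)=\ell+1$ and copy the rewards and next states of $u$ on all edges of grade at most $\ell$. Otherwise set $\operatorname{rank}(t)=0$.
4. Visit the remaining edges from the top down. For each, call the simulator of $\mathcal M_t$ at the parent node's state with the edge's action.
5. Evaluate the output map. Store the tree, rank and answer of $t$, and return the answer.
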